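# Sums of Squares Approximate Fiber Orientation Distributions to Order Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** In diffusion-weighted magnetic resonance imaging, a fiber orientation distribution can be kept nonnegative by modeling it as a sum of squares (SOS) of order $R$ on the two-dimensional sphere. We determine the approximation order of this model. Every nonnegative even function of Hölder smoothness $s\le 6$ is within $O(R^{-s})$ of such an SOS in the maximum norm. No larger exponent than six holds uniformly, even over bounded sextic forms. For ternary forms of even degree $m\ge6$ and orders $R\ge Cm$, the worst-case relative error of the SOS bound for the largest Z-eigenvalue has exact order $(m/R)^6$. The best earlier rate was $R^{-4}$, which is optimal on spheres of dimension four or more. The main tool is an extension of Hilbert's theorem on ternary quartics: if a bivariate polynomial $P$ of degree at most five satisfies $P+(x^2+y^2)^3\ge0$, then $P+C(1+x^2+y^2)^D$ is an SOS. Here $C$ and $D$ are absolute constants, and $C$ is not explicit.

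**1. Introduction.** Diffusion-weighted magnetic resonance imaging describes the nerve fibers in a voxel by a fiber orientation distribution (FOD), an even probability density on the unit sphere $\mathbb S^2$. The FOD is recovered from the measured signal by spherical deconvolution. An unconstrained fit usually takes negative values. Tournier, Calamante, and Connelly [19] penalized these values, and Cheng et al. [7] excluded them by writing the FOD as a single square.

**1.1. Sums of squares as fiber orientation distributions.** Chen, Dai, and Han [6] obtained a convex model by taking the FOD to be an SOS form of order $R$ with unit mass. They supported this choice with Lasserre's density theorem [13]. They also related the generalized eigenvalues of the Gram matrix to the Z-eigenvalues of the associated tensor [15].

In their method the number of gradient directions is at least $\binom{R+2}{2}$, so the order governs the imaging time. It is therefore important to know what accuracy a given order can deliver. Ordinary approximation theory does not settle this, because a nonnegative ternary form of degree six or more need not be an SOS [12, 14]. The obstruction appears where the function nearly vanishes, and a sharp FOD nearly vanishes in most directions.

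**1.2. Convergence rates on the sphere.** For polynomials, the same question concerns the convergence of the SOS hierarchy. Reznick [16] and Doherty and Wehner [8] proved the rate $O(R^{-1})$. Fang and Fawzi [9] improved it to $O(R^{-2})$. Blomenhofer et al. [5] recently announced, with machine-checked proofs, the rate $O(R^{-4})$ in every dimension. This rate is optimal on $\mathbb S^n$ for $n\ge4$; see also [4]. They also found the exact rate $R^{-6}$ for one particular polynomial, the Motzkin form on a three-dimensional cube. Faster convergence is known for nondegenerate minimizers [3] and on average [4].

The sphere $\mathbb S^2$ is exceptional. Scheiderer [18] proved that every nonnegative polynomial on it is an SOS of some order. Reznick [17] showed that no single order serves all sextic forms. The meaningful quantity on $\mathbb S^2$ is thus the uniform error, and these works do not determine its order.

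**1.3. Contributions.** This paper makes three contributions.

1. *We find the approximation order of the SOS model.* Up to smoothness six, sums of squares approximate nonnegative functions at the rate that Jackson's theorem gives for unrestricted polynomials. Nothing is assumed about the zero set. Further smoothness does not improve the uniform rate.

2. *We find the worst-case error of the SOS hierarchy for ternary forms.* It has order $(m/R)^6$, with absolute constants, for every even degree $m\ge6$ and every even $R\ge Cm$.

3. *We prove a regularized form of Hilbert's theorem.* A quintic in two variables that is bounded below by $-(x^2+y^2)^3$ lies within a bounded distance of the SOS polynomials of a fixed degree, however large its coefficients are.

Several ingredients are borrowed. Rescaling until some derivative has unit size is the device of Fefferman and Phong [10]. Removing high order terms by a change of coordinates is standard in singularity theory [2]. SOS versions of regularized Taylor polynomials occur in high order optimization [1]. Lemma 4.2 is the kernel method of [9, 16], and the lower bound makes the scaling argument of [17] quantitative.

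**1.4. Outline of the paper.** Section 2 states the results. Section 3 proves the regularized Hilbert theorem, with two cases deferred to the appendix. Section 4 derives the upper bounds on the sphere, and section 5 gives the lower bound. Section 6 concludes.

**2. The approximation order of the SOS model.** Let $R$ be even and let $\boldsymbol u$ list the monomials of degree $R/2$ in $\boldsymbol v=(v_1,v_2,v_3)^\top$. The model of [6] uses the closed convex cone

$$\Sigma_R:=\{\boldsymbol u^\top\mathbf X\boldsymbol u:\ \mathbf X\succeq0\},$$

whose members we regard as functions on $\mathbb S^2$. This cone contains every even function that is a sum of squares of polynomials of degree at most $R/2$. To see this, average over $\pm\boldsymbol v$ to separate even and odd parts, and then homogenize with powers of $\boldsymbol v^\top\boldsymbol v$.

For $0<s\le6$, write $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. We denote the norm of $C^{k,\alpha}(\mathbb S^2)$ by $\|\cdot\|_{(s)}$. The letters $C,c,C_1,c_0$ denote positive absolute constants.

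**Theorem 2.1.** *Suppose $0<s\le6$ and $f$ is an even nonnegative function on $\mathbb S^2$ with $\|f\|_{(s)}<\infty$. For every even $R\ge2$, there is $\sigma\in\Sigma_R$ such that*

$$\|f-\sigma\|_\infty\le C\|f\|_{(s)}R^{-s}.$$

*If $f$ has unit mass, then $\sigma$ can be chosen with unit mass, at the cost of a factor $1+4\pi\|f\|_\infty$ in the bound.*

For polynomials we obtain an exact certificate.

**Theorem 2.2.** *Suppose $f$ is a nonnegative ternary form of even degree $m\ge2$, and $R\ge C_1m$ is even. Then*

$$f+C_1(m/R)^6\|f\|_\infty\in\Sigma_R .$$

The exponent six is optimal in both theorems.

**Theorem 2.3.** *For all even $R\ge m\ge6$, there is a ternary form $f$ of degree $m$, with minimum $0$ and maximum at most $1$ on $\mathbb S^2$, such that*

$$\|f-\sigma\|_\infty\ge c\,(m/R)^6\qquad\forall\,\sigma\in\Sigma_R .$$

We now apply this to the generalized eigenproblem $\mathbf X\boldsymbol u=\lambda\mathbf E\boldsymbol u$ of [6], where $\mathbf E$ is the diagonal Gram matrix of $(\boldsymbol v^\top\boldsymbol v)^{R/2}$. The extreme values $f_{\max}$ and $f_{\min}$ of a form $f$ on $\mathbb S^2$ are its extreme Z-eigenvalues. Define

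$$\lambda_R(f):=\min\{\lambda_{\max}(\mathbf E^{-1}\mathbf X):\ \mathbf X=\mathbf X^\top,\ \boldsymbol u^\top\mathbf X\boldsymbol u=f\text{ on }\mathbb S^2\}=\min\{\lambda:\ \lambda-f\in\Sigma_R\}.$$

This is the usual SOS bound of order $R$.

**Corollary 2.4.** *For all even $m\ge6$ and even $R\ge C_1m$,*

$$c\Big(\frac mR\Big)^6\le\sup_f\frac{\lambda_R(f)-f_{\max}}{f_{\max}-f_{\min}}\le C_1\Big(\frac mR\Big)^6,$$

*where $f$ ranges over the ternary forms of degree $m$ that are not constant on $\mathbb S^2$. Moreover, if $f_{\min}\ge\epsilon f_{\max}>0$, then $(\boldsymbol v^\top\boldsymbol v)^kf$ is an SOS for all $k\ge Cm\epsilon^{-1/6}$.*

*Proof.* Apply Theorem 2.2 to $f_{\max}-f$ and to $f-f_{\min}$. For the lower bound, take the negative of the form in Theorem 2.3. ∎

The upper bounds rest on the following statement about the plane.

**Theorem 2.5.** *There are absolute constants $C$ and $D$ with the following property. If $P\in\mathbb R[x,y]$ has degree at most five and $P+(x^2+y^2)^3\ge0$ on $\mathbb R^2$, then*

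$$P+C(1+x^2+y^2)^D$$

*is a sum of squares of polynomials of degree at most $D$.*

**3. A regularized Hilbert theorem.** We prove Theorem 2.5 by contradiction along a sequence. In this section and the appendix, the objects are sequences whose index is suppressed. We pass to subsequences freely, and each conclusion is asserted along a subsequence. The constants $K$ and those implied by $O(\cdot)$ may depend on the subsequence. The degree bounds do not.

Write $z=(x,y)$. Let $\mathcal A_\theta$ be the Banach algebra of real power series $F=\sum F_{ij}x^iy^j$ with

$$\|F\|_\theta:=\sum|F_{ij}|\theta^{i+j}<\infty .$$

Let $\mathfrak m^k$ be the ideal of series with no terms of degree below $k$, and let $\pi_{\ge k}$ delete those terms. The *order* of a series is the degree of its lowest nonzero homogeneous part.

- A sequence is *bounded* if it is bounded in some $\mathcal A_\theta$. Equivalently, it is uniformly bounded on a fixed complex neighborhood of $0$. A subsequence then converges on a smaller neighborhood. We write $F=O(\kappa)$ if $F/\kappa$ is bounded.
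- A sequence is *nonnegative* if its members are nonnegative on a fixed real neighborhood of $0$.
- A *bounded SOS* is a sum of a fixed number of squares of bounded sequences.

We use the following classical results.

- Hilbert's theorem [12]: a nonnegative bivariate polynomial of degree at most four is a sum of three squares of polynomials of degree at most two.
- The Weierstrass preparation theorem. Its contour integral proof gives bounded factors for a convergent sequence.
- The surjective implicit function theorem [11]: suppose $\Psi$ is a $C^1$ map of Banach spaces, $\Psi(0,p_0)=0$, and $D_\xi\Psi(0,p_0)$ is onto. Then $\Psi(\xi,p)=0$ has a solution $\xi$ that tends to $0$ as $p\to p_0$.

**3.1. Zeros of order at most four.** We start with a way to absorb small terms.

**Lemma 3.1.** *Suppose $j\ge0$, $v\in\mathfrak m^{2j}$, and $v=O(\kappa)$, where $\kappa>0$ is bounded. Then $v+K\kappa|z|^{2j}$ is a bounded SOS for large $K$.*

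*Proof.* Finitely many squares $\ell^2$ of forms of degree $j$ span the forms of degree $2j$. Hence $v=\sum\ell^2v_\ell$ with $v_\ell=O(\kappa)$. For large $K'$, each $K'\kappa+v_\ell$ has a bounded square root. For large $K$, the binary form $K|z|^{2j}-K'\sum\ell^2$ is nonnegative, hence an SOS. ∎

**Lemma 3.2.** *A bounded nonnegative sequence $F$ whose limit has order at most two is a bounded SOS.*

*Proof.* If the order is zero, take the square root. Otherwise the order is two. After a rotation, Weierstrass preparation gives

$$F=U\cdot\big((y-\gamma(x))^2+\beta(x)\big),$$

where $\sqrt U$, $\gamma$, and $\beta$ are bounded and $\beta\ge0$ on a fixed interval.

We may assume $\beta\not\equiv0$. On a fixed disc, factor $\beta=B\omega$, with $B$ a Blaschke product and $\omega$ bounded and free of zeros. The zeros of $\beta$ are symmetric under conjugation, and the real ones have even multiplicity. So we can take $B=B_1B_1^*$, where $B_1$ is a Blaschke product and $B_1^*(x)=\overline{B_1(\bar x)}$. Then $\omega>0$ on the real diameter. Write $B_1\sqrt\omega=\phi_1+i\phi_2$ with real series $\phi_1,\phi_2$. These are bounded, and $\beta=\phi_1^2+\phi_2^2$. ∎

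Fix $\delta:=1/100$. In the next proposition, it is essential that the exponent exceeds two.

**Proposition 3.3.** *Let $F$ be bounded and nonnegative, and let $\tau\to0$. Suppose $G(z):=\tau^{-4}F(\tau z)$ converges to a nonzero quartic form $T$ that is not the fourth power of a linear form. Then $G+K\tau^{2+\delta}$ is a bounded SOS for large $K$.*

*Proof.* In every $\mathcal A_\theta$, we have

$$\pi_{\ge k}G=O(\tau^{k-4}),\qquad k=5,6,7.\tag{3.1}$$

By Lemma 3.1 with $j=0$, it suffices to write $G$ as a bounded SOS plus $O(\tau^{2+\delta})$. We shall use the following observation twice.

(H) *Suppose $T$ is positive definite, and $\Phi\to\mathrm{id}$ are real analytic coordinate changes such that $G\circ\Phi$ is a polynomial of degree at most four. Then $G$ is a bounded SOS.*

Indeed, $G\circ\Phi$ is nonnegative near $0$ and converges to $T$, so it is eventually nonnegative everywhere. Hilbert's theorem writes it as a sum of three squares, whose coefficients are necessarily bounded. It remains to compose with $\Phi^{-1}$.

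The form $T$ is nonnegative, so there are three cases.

*Case 1: $T$ has four distinct complex linear factors.* Then $T$ is positive definite. The cubics $T_x$ and $T_y$ are coprime, so the ideal they generate contains all forms of degree five. For $G\in\mathcal A_2$ and small $\xi\in\mathcal A_1^2$, put

$$\Psi(\xi,G)=\pi_{\ge5}\big(G\circ(\mathrm{id}+\xi)\big).$$

Its derivative in $\xi$ at $(0,T)$ is $\xi\mapsto\pi_{\ge5}(\xi\cdot\nabla T)$, which is onto $\mathfrak m^5\cap\mathcal A_1$. The implicit function theorem and (H) finish this case.

*Case 2: $T$ has a real linear factor.* See the appendix.

*Case 3: $T$ is the square of a definite quadratic form.* See the appendix. ∎

**3.2. Monic quartics.** To treat the leading form $y^4$, we scale the two variables differently. A *reduced quartic* is a sequence

$$W=y^4+a_2(x)y^2+a_1(x)y+a_0(x)$$

with bounded $a_j$ that is nonnegative on a fixed strip $[-\theta,\theta]\times\mathbb R$. A *monic decomposition* is an identity

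$$W=(y^2+\alpha_0(x))^2+\sum_{i\ge1}\big(\beta_i(x)y+\alpha_i(x)\big)^2\tag{3.2}$$

with a fixed number of terms. Such an identity holds for all $y$, so it survives anisotropic scaling.

**Lemma 3.4.** *Let $G$ be a reduced quartic with limit $G_0$. Suppose that $G_0(0,y)\ne y^4$ or that $G$ is a bounded SOS. Then $G$ has a monic decomposition with bounded coefficients.*

*Proof.* It suffices to write $G$ as the square of a monic quadratic in $y$ plus squares of degree at most one in $y$. The quadratic then has no linear term, since $G$ has no cubic term.

First suppose $G_0(0,y)\neq y^4$. Every real root of $G_0(0,y)$ then has multiplicity exactly two. For small $x$, group the roots of $G$ according to the nearby roots of $G_0(0,y)$. The roots near the nonreal ones contribute a factor $A^2+B^2$, where $A+iB$ is the monic polynomial formed from the groups in the upper half-plane. Each real root contributes a factor $(y-\gamma(x))^2+\beta(x)$ with $\beta\ge0$, and $\beta$ is a sum of two bounded squares as in Lemma 3.2. Multiplying out these factors gives the claim.

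Now suppose $G_0(0,y)=y^4$ and $G=\sum_{i=1}^kg_i^2$, where the vector $g$ converges to $g^0$. After a constant orthogonal transformation, $g^0(0,y)=y^2e_1+O(y^3)$. Replace $g$ by $\theta_2^{-2}g(\theta_1x,\theta_2y)$ and rescale $G$ accordingly. By choosing first $\theta_2$ and then $\theta_1$ small, we make $\|g-y^2e_1\|_1$ eventually as small as we wish.

For $\xi\in\mathcal A_1^k$, define

$$\Lambda(\xi)=\xi_1I+\xi e_1^\top-e_1\xi^\top,\qquad\Psi(\xi,g)=\Pi\big(e^{\Lambda(\xi)}g\big)-y^2e_1,$$

where $\Pi$ deletes the terms of degree at most one in $y$. The derivative in $\xi$ at $(0,y^2e_1)$ is $\xi\mapsto y^2\xi$, which is onto $y^2\mathcal A_1^k$. Hence there is a bounded $\xi$ with

$$\hat g:=e^{\Lambda(\xi)}g=y^2e_1+\beta(x)y+\alpha(x).$$

Since $\Lambda(\xi)-\xi_1I$ is antisymmetric, $\sum\hat g_i^2=e^{2\xi_1}G$. For each $|x|<1$, all four roots of $G(x,\cdot)$ lie in the unit disc by Rouché's theorem. The two monic quartics $\sum\hat g_i^2$ and $G$ therefore have the same roots, and they coincide. ∎

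Assign the *weight* $i+3j/2$ to the monomial $x^iy^j$.

**Lemma 3.5.** *Let $W$ be a reduced quartic whose limit $W_0$ has a nonzero term of weight less than six. Let $\tau\to0$. Then $W+K\tau^{6+\delta}$ has a monic decomposition in which $\alpha_i(\tau x)$ and $\beta_i(\tau x)$ are bounded.*

*Proof.* Put

$$\lambda=\max\Big\{\tau,\ \max_{i+j\le3}|W_{ij}|^{1/(4-i-j)}\Big\},\qquad G(z)=\lambda^{-4}W(\lambda z).$$

Then $G$ is a reduced quartic, and its limit has order $0$, $2$, or $4$. If the order is at most two, Lemmas 3.2 and 3.4 give a monic decomposition of $G$. Scaling back proves the claim, because $\lambda$ is bounded and $\lambda\ge\tau$.

If the order is four, then eventually $\lambda=\tau$. In this case $W_0$ has order four, and $G$ converges to its quartic part $T$.

Suppose $T$ were a fourth power. It is monic in $y$ and has no $y^3$ term, so $T=y^4$. The coefficients $a_2,a_1,a_0$ of $W_0$ then have orders at least $3,4,5$. Since $a_0\ge0$, its order is at least six. Evaluating $W_0$ at $y=\pm x^{3/2}$ as $x\downarrow0$ shows that the coefficient of $x^4y$ vanishes. Thus $W_0$ has no term of weight less than six, a contradiction.

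So Proposition 3.3 applies. We apply Lemma 3.4 to $G+K\tau^{2+\delta}$ and scale back. ∎

Set $M:=6(6+\delta)/\delta=3606$.

**Proposition 3.6.** *Let $W$ be a reduced quartic and let $h\to0$. There is a polynomial $\sigma$ of the form (3.2), whose coefficients $\alpha_i,\beta_i$ are polynomials of degree at most $2M$, such that*

$$W-\sigma=r_2(x)y^2+r_1(x)y+r_0(x),\qquad\|r_j\|_h=O(h^6).$$

*Proof.* Put

$$\varsigma=\max\Big\{h,\ \max_{i+3j/2<6}|W_{ij}|^{1/(6-i-3j/2)}\Big\},\qquad\widetilde W(x,y)=\varsigma^{-6}W(\varsigma x,\varsigma^{3/2}y).$$

Then $\widetilde W$ is a reduced quartic. Let $\tilde h=h/\varsigma$ and $\tau=\tilde h^{6/(6+\delta)}$.

We claim that $\widetilde W+K\tilde h^6$ has a monic decomposition with $\alpha_i(\tau x)$ and $\beta_i(\tau x)$ bounded. If $\tilde h\to0$, some coefficient of $\widetilde W$ of weight less than six has modulus one, and Lemma 3.5 applies. Otherwise we may assume that $\tilde h$ is bounded below. The difference

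$$\widetilde W-\big(y^2+(\tilde a_2-1)/2\big)^2-(y+\tilde a_1/2)^2$$

is a bounded series in $x$, and it becomes a bounded square after adding a large constant. This proves the claim.

Let $J$ delete the terms of degree at least $M$ in $x$. Apply $J$ to every $\alpha_i$ and $\beta_i$, keep their names, and call the resulting sum of squares $S$. Then

$$S=J\widetilde W+K\tilde h^6+e_2y^2+e_1y+e_0 .$$

Here $e_j(x)$ has degree less than $2M$ and is divisible by $x^M$, and $e_j(\tau x)$ is bounded. Therefore

$$\|e_j\|_{\tilde h}=O\big((\tilde h/\tau)^M\big)=O(\tilde h^6).$$

The errors involving $y$ would be magnified on scaling back, so we remove them. With $\kappa=\tilde h^3$ and $\Delta=(e_2+\kappa^2)/2$, we have the identity

$$(y^2+\alpha_0)^2-e_2y^2-e_1y=(y^2+\alpha_0-\Delta)^2+\Big(\kappa y-\frac{e_1}{2\kappa}\Big)^2+\Big(2\alpha_0\Delta-\Delta^2-\frac{e_1^2}{4\kappa^2}\Big).$$

The last term depends only on $x$, and its $\|\cdot\|_{\tilde h}$ norm is $O(\tilde h^6)$. Scaling back gives $JW=\sigma+e(x)$, with $\sigma$ of the required form and $\|e\|_h=O(h^6)$. Finally, $\|a_j-Ja_j\|_h=O(h^M)$. ∎

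**3.3. Proof of Theorem 2.5.** Put $D=2M+10$. We show that the admissible polynomials $P$ have bounded $\|\cdot\|_1$ distance from the cone of sums of squares of polynomials of degree at most $D$. This suffices, because $(1+|z|^2)^D$ has a positive definite Gram matrix and so is an interior point of that cone.

Suppose the distance tends to infinity along a sequence $P$. Then

$$h^{-1}:=\max_{i+j\le5}|P_{ij}|^{1/(6-i-j)}\to\infty .$$

The polynomials $F(z)=h^6P(z/h)+|z|^6$ are bounded and nonnegative. Each has a coefficient of degree at most five with modulus one, so the limit has order $0$, $2$, or $4$. We reach a contradiction by finding $\sigma'$ in the cone with

$$\|F-\sigma'\|_h=O(h^6).\tag{3.3}$$

If the order is at most two, apply Lemma 3.2 and truncate each squared series at degree five. The error is bounded and lies in $\mathfrak m^6$, so (3.3) holds.

If the order is four, rotate so that the limit contains the term $y^4$. On polynomials of bounded degree, this changes $\|\cdot\|_h$ by a bounded factor. Weierstrass preparation gives

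$$F=U\cdot W(x,y-\gamma(x)),$$

where $\sqrt U$ and $\gamma$ are bounded, and $W$ is monic of degree four in $y$ with no cubic term. For small $x$, all roots of the Weierstrass polynomial lie in the region where this factorization holds and $U>0$. Thus $W$ is nonnegative on a strip and is a reduced quartic.

Let $u_5$ and $\gamma_5$ be the Taylor polynomials of degree five of $\sqrt U$ and $\gamma$. Take $\sigma$ from Proposition 3.6 and put

$$\sigma'=u_5^2\,\sigma(x,y-\gamma_5(x)).$$

This polynomial belongs to the cone. The series $F-u_5^2W(x,y-\gamma_5)$ is bounded and lies in $\mathfrak m^6$. Together with Proposition 3.6, this gives (3.3). ∎

**4. From the plane to the sphere.** We glue the local polynomials with a localized square kernel.

**Lemma 4.1.** *For every integer $w\ge1$, there is a polynomial $p_w$ of degree $w-1$ such that*

$$\tfrac23\le(1+w^2t)\,p_w(t)\le\tfrac43\qquad\forall\,t\in[0,1].$$

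*Proof.* Let $T_w$ be the Chebyshev polynomial and set

$$p_w(t)=\frac{1-T_w(1-2t)/T_w(1+2w^{-2})}{1+w^2t}.$$

The numerator vanishes at $t=-w^{-2}$. The bounds hold because $T_w(1+2w^{-2})\ge1+2w^{-2}T_w'(1)=3$. ∎

For $R\ge2D$, let $w=\lfloor R/(2D)\rfloor$ and define

$$\mathcal K(\boldsymbol a,\boldsymbol v)=c_w\,p_w\big((1-\boldsymbol a^\top\boldsymbol v)/2\big)^{2D},\qquad\boldsymbol a,\boldsymbol v\in\mathbb S^2,$$

where $c_w$ is chosen so that $\int\mathcal K\,\mathrm d\boldsymbol a=1$. In $\boldsymbol v$, this kernel is the square of a polynomial of degree $D(w-1)$. By Lemma 4.1, it is comparable to $w^2(1+w|\boldsymbol a-\boldsymbol v|)^{-4D}$. Hence

$$\int_{\mathbb S^2}\mathcal K(\boldsymbol a,\boldsymbol v)(1+w|\boldsymbol a-\boldsymbol v|)^{2D}\,\mathrm d\boldsymbol a\le C.\tag{4.1}$$

*Proof of Theorem 2.1.* For the first assertion, assume $\|f\|_{(s)}=1$. If $R<2D$, take $\sigma=0$.

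Otherwise, let $\pi_{\boldsymbol a}$ be the orthogonal projection onto $\boldsymbol a^\perp\cong\mathbb R^2$, which is a chart near $\boldsymbol a$. Let $P_{\boldsymbol a}$ be the Taylor polynomial of $f$ at $\boldsymbol a$ in this chart, of degree $k=\lceil s\rceil-1\le5$. Then

$$|f(\boldsymbol v)-P_{\boldsymbol a}(\pi_{\boldsymbol a}\boldsymbol v)|\le C|\boldsymbol v-\boldsymbol a|^s\ \text{ on }\mathbb S^2,\qquad P_{\boldsymbol a}(z)\ge-C|z|^s\ \text{ on }\mathbb R^2.\tag{4.2}$$

Near the center, these follow from Taylor's theorem and $f\ge0$. Elsewhere they hold because the coefficients of $P_{\boldsymbol a}$ are bounded and $k<s$.

Since $|z|^s\le1+|z|^6$, Theorem 2.5 applies to $1+C^{-1}w^sP_{\boldsymbol a}(z/w)$. So, for an absolute constant $C'$,

$$\sigma_{\boldsymbol a}(z):=P_{\boldsymbol a}(z)+C'w^{-s}(1+w^2|z|^2)^D$$

is a sum of squares of polynomials of degree at most $D$. Put

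$$\sigma(\boldsymbol v)=\int_{\mathbb S^2}\mathcal K(\boldsymbol a,\boldsymbol v)\,\sigma_{\boldsymbol a}(\pi_{\boldsymbol a}\boldsymbol v)\,\mathrm d\boldsymbol a .$$

This function is even, and it is a sum of squares of polynomials of degree at most $Dw\le R/2$. Thus $\sigma\in\Sigma_R$. By (4.1) and (4.2), $\epsilon:=\|f-\sigma\|_\infty\le Cw^{-s}$, as required.

Now let $f$ have unit mass, and let $\sigma$ approximate it with error $\epsilon$. The mass $I$ of $\sigma$ satisfies $|I-1|\le4\pi\epsilon$. If $I\le1$, add a constant to $\sigma$. If $I>1$, divide $\sigma$ by $I$. In both cases the new error is at most $(1+4\pi\|f\|_\infty)\epsilon$. ∎

To obtain an exact certificate, we absorb the approximation error.

**Lemma 4.2.** *If $g$ is an even polynomial of degree at most $c_0R$, then $g+2\|g\|_\infty\in\Sigma_R$.*

*Proof.* Take $c_0<1/(2D)$, so that we may assume $R\ge2D$. By the Funk–Hecke formula, the integral operator $\mathcal K$ preserves the even polynomials of degree at most $k$. On this space, Bernstein's inequality and (4.1) give $\|I-\mathcal K\|\le Ck/w$ in the maximum norm. This is at most $1/2$ if $k\le c_0R$ and $c_0$ is small. Hence $g=\mathcal Kg'$ with $\|g'\|_\infty\le2\|g\|_\infty$, and

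$$g+2\|g\|_\infty=\mathcal K(g'+2\|g\|_\infty)\in\Sigma_R .\qquad∎$$

*Proof of Theorem 2.2.* Let $R'$ be the largest even integer not exceeding $c_0R$. If $C_1$ is large, then $R'\ge\max\{m,c_0R/2\}$. Bernstein's inequality gives $\|f\|_{(6)}\le Cm^6\|f\|_\infty$. By Theorem 2.1, some $\sigma\in\Sigma_{R'}\subseteq\Sigma_R$ satisfies

$$\|f-\sigma\|_\infty\le C(m/R)^6\|f\|_\infty .$$

Apply Lemma 4.2 to $f-\sigma$ and add $\sigma$. ∎

**5. Sharpness of the exponent.** The Motzkin form

$$\mathcal M(X,Y,Z)=X^4Y^2+X^2Y^4+Z^6-3X^2Y^2Z^2$$

satisfies $0\le\mathcal M\le(X^2+Y^2+Z^2)^3$, and $\mathcal M(X,Y,1)$ is not an SOS [14]. We place a copy of it at a scale slightly below $1/R$.

*Proof of Theorem 2.3.* All implied constants in this proof are absolute. Let $w=\lfloor m/6\rfloor$, $t=v_1^2+v_2^2$, and $A=(w/R)^6$. For $\kappa\in(0,1)$, put

$$f=p_w(t)^3\,\mathcal M(wv_1,wv_2,w\kappa/R).$$

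This is an even polynomial of degree at most $m$, so it agrees on $\mathbb S^2$ with a form of degree $m$. It is nonnegative and vanishes where $v_1=v_2=\kappa/R$. Moreover, $f\le3$ and $f\le3A(1+R^2t)^3$.

Suppose $\|f-\sigma\|_\infty\le\kappa^7A$, where $\sigma=|g|^2$ and $g$ is a vector of forms of degree $R/2$. The vector $\tilde g=A^{-1/2}p_R(t)^2g$ has degree at most $5R$ and satisfies $|\tilde g|\le C$ on $\mathbb S^2$. Define

$$G(X,Y)=\tilde g\Big(X/R,\ Y/R,\ \sqrt{1-(X^2+Y^2)/R^2}\Big),\qquad|X|,|Y|\le1 .$$

Bernstein's inequality, applied to the inner product of $\tilde g$ with any unit vector, bounds the fourth derivatives of $G$ by $C$. It also shows that $p_R(t)$ and $p_w(t)$ are $C$-Lipschitz in $(X,Y)$.

On the square $[-\kappa,\kappa]^2$, we therefore have

$$|G|^2=\omega\,\mathcal M(X,Y,\kappa)+O(\kappa^7),\qquad\omega=p_R(0)^4p_w(0)^3\ge(2/3)^7 .$$

In particular, $|G|=O(\kappa^3)$ there. The cubic Taylor polynomial $G_3$ of $G$ differs from $G$ by $O(\kappa^4)$, so $|G_3|^2=|G|^2+O(\kappa^7)$. It follows that

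$$\omega^{-1}\kappa^{-6}|G_3(\kappa X,\kappa Y)|^2=\mathcal M(X,Y,1)+O(\kappa)\qquad\text{on }[-1,1]^2 .$$

The sums of squares of cubics form a closed cone that does not contain $\mathcal M(X,Y,1)$. So this is impossible for a small absolute constant $\kappa$, and $f/3$ proves the theorem. ∎

For $m=6$, the masses of these forms are bounded below. After normalization they are FODs of order six, bounded in every smoothness norm. They must depend on $R$, by Scheiderer's theorem [18].

**6. Conclusion.** The SOS model of order $R$ approximates smooth FODs with uniform error of exact order $R^{-6}$. Hence order about $\epsilon^{-1/6}$, that is, about $\epsilon^{-1/3}$ coefficients, is sufficient and in the worst case necessary to represent an FOD of bounded $C^{5,1}$ norm to accuracy $\epsilon$. The same exponent governs the SOS bounds for the extreme Z-eigenvalues of ternary forms once $R\ge C_1m$.

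These results concern approximation and do not address measurement noise. The constants come from a compactness argument and from a large value of $D$, so they give no numerical guarantee at the orders $R\le10$ used in [6]. Finding the least admissible $D$ in Theorem 2.5, together with an explicit $C$, remains open.

**Appendix A. Some proofs of Section 3.1.**

*Proof for Case 2 of Proposition 3.3.* A real linear factor of $T$ is repeated. After a linear change of variables, $T=y^2(x^2+\kappa y^2)$ with $\kappa\ge0$. The substitution $(x,y)\mapsto(x/\epsilon,\epsilon y)$ makes $\kappa$ as small as we wish.

Let $\eta$ be a small absolute constant, chosen below. We replace $F$ by $\theta^{-4}F(\theta z)$ and $\tau$ by $\tau/\theta$, for a small fixed $\theta$. We may then assume

$$F=x^2y^2+g,\qquad\|g\|_2\le\eta^2,\qquad F\ge0\ \text{ on }[-1,1]^2 .$$

We show that $F$ is a bounded SOS modulo $\mathfrak m^8$. Identify series modulo $\mathfrak m^8$ with polynomials of degree at most seven. In this space, let $\mathcal B$ be the ball $\|w\|_1\le\eta$. Let $\mathcal S$ consist of the classes of the sums of squares of polynomials of degree at most seven whose Gram matrix has trace at most one. Both sets are compact and convex. For $w\in\mathcal B$, define

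$$\Gamma(w)=\{w'\in\mathcal B:\ g+w^2-2(xy+w)w'\in\mathcal S\}.$$

The map $\Gamma$ has convex values and a closed graph. We check that its values are nonempty, with absolute constants throughout.

Put $q=xy+w$ and $\tilde g=g+w^2$. Then

$$F=q^2+\tilde g-2qw,\tag{A.1}$$

so $\tilde g\ge0$ on the curve $q=0$ near the origin. By the Morse lemma with parameters, there are coordinates $(u,v)$ on a fixed neighborhood of the origin in which $q=uv-c$. They depend smoothly on $w$ and equal $(x,y)$ when $w=0$. Thus $c$ and the new coordinates $p_0$ of the origin are $O(\eta)$.

In these coordinates, let $S$ be the Taylor polynomial of $\tilde g$ of degree seven at $p_0$, plus $C\eta^2|(u,v)-p_0|^8$. For large $C$, we have $S\ge0$ on the whole real conic $uv=c$. Near $p_0$ this follows from Taylor's theorem, and elsewhere the added term dominates.

On this conic, $S=|\phi|^2$ for a complex polynomial

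$$\phi=\sum_{j=0}^4\phi_ju^j+\sum_{j=1}^4\phi_{-j}v^j .$$

For $c\ne0$, factor the nonnegative univariate polynomial $u^8S(u,c/u)$. For $c=0$, factor $S(u,0)$ and $S(0,v)$ separately, and match the constant terms by a phase.

When $c$ is small, the maximum of $|\phi|$ on the two arcs of the conic given by $1\le u\le2$ and $1\le v\le2$ controls its coefficients uniformly. Hence $\phi=O(\eta)$. The polynomial $S-|\phi|^2$ is divisible by $uv-c$, with quotient $O(\eta^2)$. Returning to $(x,y)$, we get

$$\tilde g\equiv(\operatorname{Re}\phi)^2+(\operatorname{Im}\phi)^2+2qw'\pmod{\mathfrak m^8},\qquad\|w'\|_1=O(\eta^2).$$

So $\Gamma(w)$ is nonempty for small $\eta$.

Kakutani's fixed point theorem now gives $w\in\Gamma(w)$. By (A.1), $F=\sum g_i^2+E$, where the $g_i$ are boundedly many bounded polynomials of degree at most seven, and $E\in\mathfrak m^8$ is bounded. Therefore

$$G=\sum\big(\tau^{-2}g_i(\tau z)\big)^2+O(\tau^4).$$

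The polynomials $\tau^{-2}g_i(\tau z)$ are bounded on $[-1,1]^2$, because $G$ is. Their coefficients are thus bounded. ∎

*Proof for Case 3 of Proposition 3.3.* After a linear change of variables, $T=|z|^4$. We identify $z$ with $x+iy$.

Every polynomial of degree at most four is uniquely a harmonic polynomial plus $|z|^2$ times a polynomial of degree at most two. Infinitesimal affine maps change $T$ by $4|z|^2\,z\cdot(b+Bz)$. These changes give all products of $|z|^2$ with linear and quadratic forms. By the implicit function theorem, an affine change tending to the identity brings $G$ into the form

$$G=q^2+a+g+\pi_{\ge5}G,\qquad q=|z|^2-c .$$

Here $a$ and $c$ are constants, $g$ is harmonic of degree at most four with $g(0)=0$, and $a,c,g\to0$. The bounds (3.1) persist. Put

$$\eta=\|g\|_1,\qquad t=\sqrt{\max\{c,0\}} .$$

One of the following four subcases holds along a subsequence.

▷ *Subcase (a): $\eta/\tau\to\infty$.* The series $\tilde g=(g+\pi_{\ge5}G)/\eta$ converges to a nonzero harmonic polynomial $g_0$ of degree at most four, with $g_0(0)=0$. For small $\psi\in\mathcal A_\theta$ and $\xi\in\mathcal A_\theta^2$, let

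$$\Phi(z)=e^{i\psi(z)}\big(z+\eta\xi(z)\big).$$

Rotations preserve $q$. So $G\circ\Phi$ has degree at most four exactly when

$$\pi_{\ge5}\Big[\frac{q(z+\eta\xi)^2-q(z)^2}{\eta}+\tilde g\circ\Phi\Big]=0 .$$

The left side is smooth in $(\psi,\xi,\eta,c,\tilde g)$, including at $\eta=0$, and it vanishes at $(0,0,0,0,g_0)$. Its derivative there in $(\psi,\xi)$ is

$$(\psi,\xi)\mapsto\pi_{\ge5}\big[4|z|^2\,z\cdot\xi+\psi\,g_1\big],\qquad g_1=(x\partial_y-y\partial_x)g_0 .$$

The lowest homogeneous part of $g_1$ is a nonzero harmonic form of degree between one and four. It is coprime to $|z|^2$, so the two generate all forms of degree five. By Nakayama's lemma, the ideal $(x|z|^2,y|z|^2,g_1)$ of the ring of convergent series contains $\mathfrak m^5$. Hence the derivative is onto $\mathfrak m^5\cap\mathcal A_\theta$ for small $\theta$. The implicit function theorem and (H) finish this subcase.

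In the remaining subcases $\eta=O(\tau)$. We then have

$$G=q^2+H+E,\qquad\deg H\le5,\quad H-H(0)=O(\tau),\quad E\in\mathfrak m^6,\quad E=O(\tau^2).$$

▷ *Subcase (b): $t\le\tau^{3/10}$.* By Lemma 3.1, $\pi_{\ge5}G+K\tau|z|^4$ is a bounded SOS. Let $Q$ be the quartic polynomial obtained by subtracting it from $G$, and let $z_*$ be a global minimizer of $Q$. The equation $z_*\cdot\nabla Q(z_*)=0$ gives

$$4|z_*|^2(|z_*|^2-c)=O\big(\tau(|z_*|+|z_*|^4)\big).$$

Hence $|z_*|=O(t+\tau^{1/3})=O(\tau^{3/10})$. Since $G(z_*)\ge0$,

$$\min Q\ge-O(\tau|z_*|^4)=-O(\tau^{11/5}).$$

By Hilbert's theorem, $Q+K'\tau^{11/5}$ is a bounded SOS for large $K'$, which suffices.

▷ *Subcase (c): $\tau^{3/10}\le t\le\tau^\delta$.* For $b\in[c/2,2c]$, put $q_b=|z|^2-b$, and let $H_b$ be the minimum of $H$ on the circle $q_b=0$. On this circle, $V=H-H_b$ is a nonnegative trigonometric polynomial of degree at most five. It satisfies $V=O(\tau t)$, and its Fourier coefficients satisfy $\hat V_k=O(\tau t^k)$ for $k\ge1$.

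By the Fejér–Riesz theorem, $V=|\sum_{j=0}^5\gamma_je^{ij\vartheta}|^2$. We take the outer factor, which has no zeros in the open unit disc and has $\gamma_0>0$. If $V=0$, we take all $\gamma_j=0$. By uniqueness and Hurwitz's theorem, this factor depends continuously on $b$. It satisfies $|\gamma_j|\le\binom5j\gamma_0$. Downward induction on $k$ in $\hat V_k=\sum_j\gamma_{k+j}\bar\gamma_j$ gives

$$\gamma_0^2=O(\tau t),\qquad|\gamma_j\gamma_k|=O(\tau t^k)\quad(0\le j\le5,\ 1\le k\le5).$$

We extend the factor to the plane with its frequencies shifted by one:

$$\phi=\gamma_0\,\bar z/\sqrt b+\sum_{j=1}^5\gamma_j\,(z/\sqrt b)^{j-1}.$$

Then $|\phi|^2=V$ on the circle, and $\|\phi\|_1^2=O(\tau t^{-3})\to0$.

The nonharmonic terms of $|\phi|^2$ are $\gamma_0^2|z|^2/b$ and, for $2\le j\le k\le5$, the terms $z^{k-j}|z|^{2(j-1)}$ and their conjugates. The latter have coefficients $O(\tau t^{2-j})$. Expand

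$$|z|^{2(j-1)}=b^{j-1}+(j-1)b^{j-2}q_b+q_b^2\,O(1).$$

Also, $H$ is a harmonic polynomial plus $q_b\,O(\tau)$. A harmonic polynomial that vanishes on a circle is zero, so the harmonic parts cancel and

$$H-H_b-|\phi|^2=(v-\gamma_0^2/b)\,q_b+u\,q_b^2,\qquad v=O(\tau),\quad u=O(\tau t^{-3}).$$

Here $u$ and $v$ are polynomials depending continuously on $b$. Since $q=q_b+b-c$, we obtain

$$G=m_b+|\phi|^2+(1+u)q_b^2+\big(\kappa(b)+v_1\big)q_b+E,$$

where

$$m_b=(b-c)^2+H_b,\qquad\kappa(b)=2(b-c)-\gamma_0^2/b+v(0),\qquad v_1=v-v(0).$$

Because $G\ge0$ on the circle, $m_b\ge-O(\tau^2t^6)$.

Now $\kappa(b)-2(b-c)=O(\tau/t)=o(c)$. So $\kappa$ changes sign on $[c/2,2c]$, and we choose $b$ with $\kappa(b)=0$. For this $b$,

$$\begin{aligned}G={}&m_b+|\phi|^2+(\tfrac12+u)q_b^2+(\tfrac12q_b+v_1)^2+(\tfrac12q_b-K\tau^2)^2\\&+\big[E-v_1^2+K\tau^2|z|^2\big]-K\tau^2b-K^2\tau^4 .\end{aligned}$$

The series $E-v_1^2$ lies in $\mathfrak m^2$ and is $O(\tau^2)$, so the bracket is a bounded SOS by Lemma 3.1. The factor $\frac12+u$ has a bounded square root. Thus $G$ is a bounded SOS plus $O(\tau^2t^2)=O(\tau^{2+2\delta})$.

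▷ *Subcase (d): $t\ge\tau^\delta$.* If $H(0)/\tau\to+\infty$, then $H+E$ has a bounded square root and we are done. Otherwise we may assume $H(0)=O(\tau)$, the lower bound coming from $G\ge0$ on the circle $q=0$.

Replace $\pi_{\ge7}G$ by a large multiple of $\tau^3$. This changes $G$ by $O(\tau^3)$ and keeps it nonnegative. In the variable $\zeta=z/t$,

$$t^{-4}G=Q^2+\mu p,\qquad Q=|\zeta|^2-1,\qquad\mu=\tau t^{-4},$$

where $p$ is a bounded polynomial of degree at most six.

Let $\partial=\frac12\zeta\cdot\nabla$, so that $\partial Q=1$ on the unit circle. Put

$$w=\tfrac12\partial p,\qquad\widetilde Q=Q+\mu w,\qquad V=p-2Qw-\mu w^2 .$$

Then $Q^2+\mu p=\widetilde Q^2+\mu V$, and $\partial V=O(\mu)$ on the unit circle. Each ray from the origin meets the curve $\widetilde Q=0$ within $O(\mu)$ of the circle, and $V\ge0$ there. Hence $V+K\mu^2\ge0$ on the circle.

By the Fejér–Riesz theorem, $V+K\mu^2=|\phi|^2$ on the circle, with $\phi$ a bounded polynomial of degree at most twelve. The polynomial $\chi=\phi-Q\,\partial\phi$ satisfies $\chi=\phi$ and $\partial\chi=0$ there. So $Y=V+K\mu^2-|\chi|^2$ satisfies $Y=0$ and $\partial Y=O(\mu)$ on the circle. Dividing twice by $Q$ gives $Y=uQ^2+\mu v'Q$, with $u$ and $v'$ bounded. Substituting $Q=\widetilde Q-\mu w$ and completing a square, we find

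$$Q^2+\mu p=(\tfrac12+\mu u)\widetilde Q^2+\tfrac12(\widetilde Q+\mu^2v)^2+\mu|\chi|^2+\mu^3e .$$

Here $u,v,w,e$ are bounded polynomials in $\zeta$ of degree at most $64$, and $\chi$ is bounded of degree at most $14$.

Multiply by $t^4$ and return to $z$. This enlarges the norm of a polynomial of degree $k$ in $\zeta$ by at most $\tau^{-k\delta}$, while $\mu\le\tau^{1-4\delta}$. So $\mu u$, $\mu w$, $\mu^2v$, and $\sqrt\mu\,\chi$ tend to zero in $\mathcal A_1$, and $t^2\widetilde Q$ is bounded. The first three terms therefore form a bounded SOS. The last is $O(\tau^{3-76\delta})=O(\tau^{2+\delta})$. ∎
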